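# On Multichannel Signal Detection in Gaussian Noise with Unknown Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of unknown energy may be present in one of $n$ Gaussian channels. For white noise, Burnaev and Golubev proved that the statistic of the Bayes test has a 1-stable limit law. We prove that the same law appears for every stationary noise whose correlations tend to zero, however slowly, and for a wide class of nonstationary noises. The centering and the scale are computed from the observations by explicit formulas that do not involve the correlations. We also determine when the white-noise constants remain valid: for monotone correlations this happens if and only if $r(k)=o(\log^{-2}k)$. Finally, we find the limiting error probabilities of the resulting Bayes and maximum a posteriori tests.

## 1. Introduction

Suppose that the outputs $Y=(Y_1,\dots,Y_n)$ of $n$ channels are observed. We have to decide between the hypothesis
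$$\mathrm H_0\colon\ Y=\xi$$
and the alternative
$$\mathrm H_1\colon\ Y_i=s\,\mathbf 1\{i=\nu\}+\xi_i,\qquad i=1,\dots,n .$$
The amplitude $s$ is unknown, and the channel $\nu$ is uniform on $\{1,\dots,n\}$ and independent of $\xi$. The noise $\xi$ is a centered Gaussian vector with unit variances. Its correlations $r_{ik}\in(-1,1)$, $i\ne k$, are unknown and may depend on $n$. For a test $\varphi(Y)\in\{0,1\}$, let $\bar\beta_\varphi(s)$ be the probability of $\{\varphi(Y)=0\}$ under $\mathrm H_1$.

The Bayes test with a flat prior on $s$ and the maximum a posteriori (MAP) test reject $\mathrm H_0$ for large values of, respectively,
$$\Sigma_n(Y)=\frac1n\sum_{i=1}^n e^{Y_i^2/2}\qquad\text{and}\qquad \frac1n\max_{i\le n}e^{Y_i^2/2}.$$
Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit-rate Poisson process on $(0,\infty)$, let $\gamma$ be Euler's constant, and put
$$\zeta^\circ=\sum_{k\ge1}\Bigl(\frac1{\Gamma_k}-\frac1k\Bigr)+\gamma,\qquad b_n=\Bigl[2\log\frac n{\sqrt{\pi\log n}}\Bigr]^{1/2}.$$
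The main result of Burnaev and Golubev [1, Theorem 3] says that for independent $\xi_i$
$$T_n(\xi):=b_n\Bigl(\sqrt{\pi/2}\;\Sigma_n(\xi)-b_n\Bigr)\Rightarrow\zeta^\circ, \tag{1}$$
where $\Rightarrow$ denotes convergence in distribution.

Our aim is to remove the independence. We assume only that for every $\rho\in(0,1)$ there is $\varepsilon>0$ such that
$$\sum_{i\ne k:\ |r_{ik}|>\rho}n^{-2/(1+|r_{ik}|)}=O(n^{-\varepsilon}). \tag{2}$$
This holds whenever $\max_{i\ne k}|r_{ik}|\to0$. It also holds for every stationary sequence with correlation function $r(k)\to0$, because then $\sup_{k\ge1}|r(k)|<1$ and the sum has $O(n)$ terms. No rate of decay, monotonicity or spectral density is required.

Maxima of correlated Gaussian variables have long been studied. Berman [2] proved that the white-noise limit persists if $r(k)\log k\to0$, and Mittal and Ylvisaker [3] found other limits for slower decay. McCormick [4] restored the Gumbel law by standardizing with the sample mean and variance, under the condition $n^{-1}\log n\sum_{k\le n}|r(k)-r(n)|\to0$.

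Stable limits for sums of heavy-tailed functions of a Gaussian sequence are treated in [5, 6]. In particular, Sly and Heyde [6, Theorem 1.2] cover index 1, with nonrandom normalization, for long-memory sequences whose correlations decay as a power of the lag.

The closest recent work is that of Ota [7] on the Cauchy combination statistic when all correlations equal $\rho_n$. There the white-noise critical value is valid if and only if $\rho_n\log^3n\to0$, and a corrected one is valid if $\rho_n\log n\to0$. The proofs use independence given the common factor. Remark 2.1 of [7] predicts a different scale for statistics that are even in the observations, as ours is.

In the present paper the correlations may decay arbitrarily slowly, and there need be no factor that makes the channels conditionally independent. The results are asymptotic and, like (1), concern equal prior probabilities of the channels.

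Section 2 defines the normalization and applies it to the MAP test. Section 3 contains the main theorem. All proofs are in the Appendix.

## 2. MAP test

Put $L=\sqrt{2\log n}$. Let $\Phi$ be the standard normal distribution function, and let $h_k$ be the Hermite polynomials, orthonormal with respect to $d\Phi$. Fix any $\kappa\in(0,1/2)$ and define
$$\hat\lambda(x)=\sum_{\substack{0\le k\le\kappa\log n\\ k\ \mathrm{even}}}h_k(x)\,\frac1n\sum_{i=1}^nh_k\bigl(\min\{|Y_i|,L\}\bigr),\qquad \hat N(u)=2n\int_u^\infty\hat\lambda(x)\,d\Phi(x).$$
Thus $\hat N(u)$ is a smoothed count of the channels with $|Y_i|>u$. The use of Hermite series for the empirical distribution of correlated normal variables is known from multiple testing [8, 9]. Here the series is used as far out as the largest observation.

The function $\hat N$ is analytic, $\hat N(0)=n$ and $\hat N(\infty)=0$. So for $n\ge2$ the equation $\hat N(u)=1$ has a finite nonempty set of positive roots. Let $\hat b$ be the root with the largest value of $\int_0^u\hat\lambda(x)\,dx$, the smallest such root in case of a tie. Set
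$$\hat a=\sqrt{\frac2\pi}\int_0^{\hat b}\hat\lambda(x)\,dx,\qquad \hat c=\frac1n\,e^{\hat b^2/2}.$$
Write $M=\max_{i\le n}|\xi_i|$ and $m_n=\mathbf EM$.

**Theorem 1.** *Under (2), $\ e^{M^2/2}/(n\hat c(\xi))\Rightarrow1/\Gamma_1$.*

Hence the false alarm probability of the test
$$\varphi^*(Y)=\mathbf 1\Bigl\{\frac1n\max_ie^{Y_i^2/2}\ge\frac{\hat c(Y)}{-\log(1-\alpha)}\Bigr\}$$
tends to $\alpha\in(0,1)$. Its error of the second kind is as follows.

**Theorem 2.** *Under (2), $\ \sup_s\bigl|\bar\beta_{\varphi^*}(s)-(1-\alpha)\Phi(m_n-|s|)\bigr|\to0$.*

## 3. Bayes test

Our main result is the next theorem.

**Theorem 3.** *Under (2), and in particular for every stationary noise with $r(k)\to0$,*
$$\frac{\Sigma_n(\xi)-\hat a(\xi)}{\hat c(\xi)}\Rightarrow\zeta^\circ. \tag{3}$$
*Moreover, if $Y$ is any random vector that differs from $\xi$ in at most one coordinate, then in probability*
$$\frac{\hat c(Y)}{\hat c(\xi)}\to1,\qquad\frac{\hat a(Y)-\hat a(\xi)}{\hat c(\xi)}\to0. \tag{4}$$

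By (4), the normalization follows the noise but does not react to the signal, however strong the signal is.

The next theorem shows where the constants in (1) cease to be valid.

**Theorem 4.** *Let $\xi_1,\xi_2,\dots$ be stationary with correlation function $r$. If (1) holds, then*
$$\frac{\log^4n}{n}\sum_{k=1}^nr^2(k)\to0. \tag{5}$$
*Conversely, (5) and $r(k)\log k=O(1)$ together imply (1). In particular, if $|r(k)|$ is nonincreasing, then (1) holds if and only if $r(k)\log^2k\to0$.*

The necessity part assumes nothing about $r$. White noise is a special case of the sufficiency part, which is deduced from (3).

For example, take $r(k)=\log^{-a}(k+e)$ with $a>0$. Then (1) holds only for $a>2$, and Berman's condition holds only for $a>1$, whereas (3) holds for all $a>0$.

Let $\mathbf P\{\zeta^\circ\ge t_\alpha^\circ\}=\alpha$. By (3), the test
$$\varphi^\circ(Y)=\mathbf 1\{\Sigma_n(Y)\ge\hat a(Y)+t_\alpha^\circ\,\hat c(Y)\}$$
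has limiting false alarm probability $\alpha$.

**Theorem 5.** *Under (2), $\ \sup_s\bigl|\bar\beta_{\varphi^\circ}(s)-(1-\alpha)\Phi(m_n-|s|)\bigr|\to0$.*

We always have $m_n\le\sqrt{2\log 2n}=b_n+o(1)$, and $m_n=b_n+o(1)$ for white noise. So the limiting error of the second kind is never larger than in white noise. For white noise and $|s|=b_n$ it equals $(1-\alpha)/2$, the lower bound in [1, Theorem 6].

## Appendix

We first collect the properties of the noise that follow from (2). The letter $C$ denotes constants, and "whp" means "with probability tending to one".

**Notation and constants.** Since $\mathbf P\{M>L\}\le C/L$, we drop the truncation at $L$ from the definition of $\hat\lambda$ when $Y=\xi$. Put $\xi_{n+i}=-\xi_i$ and extend $r_{ik}$ accordingly. Up to the end of Lemma 4, indices run over $1,\dots,2n$ unless stated otherwise, and $\xi_{(1)}\ge\xi_{(2)}\ge\dots$ are the ordered values. For $u\ge0$ let
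$$N(u)=\sum_i\mathbf 1\{\xi_i>u\}.$$
Then $\hat N(u)$ is obtained by replacing each indicator with its Hermite expansion up to degree $\kappa\log n$, because the odd degrees cancel.

Since $\kappa<1/2$, we can fix $\theta\in[1/2,1)$ with
$$c_0:=\frac{\theta(1-\theta)}4-\frac\kappa2\log\frac1\theta>0 .$$
Let $\rho=e^{-12/(\kappa\theta)}$, and let $\varepsilon\le1/2$ correspond to this $\rho$ in (2). Put
$$\delta=\varepsilon/8,\qquad c=\min\{c_0,\varepsilon/5\},\qquad\eta=c/6 .$$
Define $p>1$ by $p(p-1)=\eta$, and put $\beta=pL$. Note that $c\le1/16$ and $p<1.02$.

**Elementary bounds.** For $u\ge 0$ we have $\mathbf P\{\xi_i>u,\xi_k>u\}\le e^{-u^2/(1+|r_{ik}|)}$. By (2), for each $\rho'\in(0,1)$ there is $\varepsilon'>0$, equal to $\varepsilon$ when $\rho'=\rho$, such that
$$B_{\rho'}(u):=4\sum_{\substack{i,k\le n,\ i\ne k\\|r_{ik}|>\rho'}}e^{-u^2/(1+|r_{ik}|)}\le C_{\rho'}\,n^{-\varepsilon'}e^{(L^2-u^2)_+}. \tag{6}$$
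A union bound therefore gives $\delta'>0$ such that whp
$$|r_{ik}|\le\rho'\quad\text{for all } i\ne k \text{ with }\xi_i,\xi_k>(1-\delta')L. \tag{7}$$
Also $\mathbf EN(L)\ge1/(CL)$ and $\mathbf EN(L)^2=O(n^{2\rho'})$ for every $\rho'$, so $\mathbf P\{M>L\}\ge n^{-o(1)}$. Combine this with the concentration inequality $\mathbf P\{|M-m_n|>t\}\le2e^{-t^2/2}$ and with $m_n\le\sqrt{2\log2n}$. We get
$$\mathbf E(M/L-1)^2\to0. \tag{8}$$
Let $Z(t)=\sum_ie^{t\xi_i}$ and $Z=Z(\beta)$. We have $\mathbf EZ(L)=2e^{L^2}$ and $e^{\beta M}\le Z\le e^{(\beta-L)M}Z(L)$. Hence
$$Z(L)=O_P(e^{L^2}),\qquad Z=e^{(p+o_P(1))L^2}. \tag{9}$$

The first lemma uses the known route from the Ghirlanda–Guerra identities [10] to the Poisson–Dirichlet law; see [11, Section 1.2] and [12]. Finite sequences are padded with zeros.

**Lemma 1.** *There are Borel functions $v_n$ such that, with $v=v_n(\xi)$,*
$$\bigl(e^{\beta(\xi_{(k)}-v)}\bigr)_{k\ge1}\Rightarrow(\Gamma_k^{-p})_{k\ge1}\quad\text{in }\ell^1. \tag{10}$$

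*Proof.* Let $G_i=e^{\beta\xi_i}/Z$, and let $\langle\cdot\rangle$ be the average over indices $i_1,i_2,\dots$ drawn independently from $G$. For $x>0$, the $G$-mass of $\{i:\xi_i\le(1-x)L\}$ is at most $e^{(p-1)(1-x)L^2}Z(L)/Z$, which is $o_P(1)$ by (9). So (7) and (8) give
$$\mathbf E\langle|\xi_{i_1}/L-1|\rangle\to0,\qquad\mathbf E\langle|r_{i_1i_2}-\mathbf 1\{i_1=i_2\}|\rangle\to0 .$$
For a nonrandom function $F(i_1,\dots,i_m)$, Gaussian integration by parts gives
$$\mathbf E\langle\xi_{i_1}F\rangle=\beta\,\mathbf E\Bigl\langle F\Bigl(\sum_{l\le m}r_{i_1i_l}-m\,r_{i_1i_{m+1}}\Bigr)\Bigr\rangle .$$
Let $F$ be the indicator that the indices are constant on consecutive blocks of sizes $k_1,\dots,k_q$, where $\sum k_l=m$. Writing $S(k_1,\dots,k_q)=\mathbf E\prod_l\sum_iG_i^{k_l}$, we obtain
$$m\,S(k_1+1,k_2,\dots,k_q)=(k_1-1/p)\,S(k_1,\dots,k_q)+\sum_{l\ge2}k_lS^{(l)}+o(1),$$
where $S^{(l)}$ has blocks $1$ and $l$ merged. As $S$ is symmetric and $S(1,\dots,1)=1$, induction on $m$ shows that every $S$ has a limit depending only on $p$.

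These limits can be identified from white noise. There (10) holds with $v=b_n$, by the classical Poisson limit for extremes and the bound
$$\mathbf E\sum_ie^{\beta(\xi_i-b_n)}\mathbf 1\{\xi_i<b_n-y/L\}\le\frac{e^{-(p-1)y}}{p-1},\qquad y\ge0.$$

The nonincreasing nonnegative sequences with sum at most 1 form a compact set in the product topology. On it, the power sums of orders at least 2 are continuous and separate points. By the Stone–Weierstrass theorem, the ordered $G_i$ therefore converge in law to $(\Gamma_k^{-p}/\sum_l\Gamma_l^{-p})_k$ under (2). The limit has sum 1, so the convergence holds in $\ell^1$.

For $v=\xi_{(m)}+L^{-1}\log m$, the left side of (10) thus converges in law to $(\Gamma_m/m)^p(\Gamma_k^{-p})_k$. It remains to let $m\to\infty$ sufficiently slowly with $n$. ∎

Any $v$ satisfying (10) has $v=M+O_P(1/L)$, and hence $v/L\to1$ in probability.

The level $v$ is random, and moments of $N(u)$ near it can be dominated by rare realizations of the noise. For this reason we compare $N$ with $\hat N$ through a chain of conditional expansions.

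Let $W(t)$, $0\le t\le1$, be a Brownian motion with $\mathbf EW_i(t)W_k(t)=tr_{ik}$ and $W(1)=\xi$. For $0<\tau\le1$ let $\mathcal F_\tau=\sigma\{W(t):t\le1-\tau\}$. Given $\mathcal F_\tau$, expand $\mathbf 1\{\xi_i>u\}$ in Hermite polynomials of $(\xi_i-W_i(1-\tau))/\sqrt\tau$. Keep the degrees up to $K(\tau)=\kappa\tau L^2/2$, sum over $i$, and call the result $N_\tau(u)$. Thus $N_1=\hat N$. Put also
$$\bar N_\tau(u)=\mathbf E[N(u)\mid\mathcal F_\tau],\qquad Z_\tau=\mathbf E[Z\mid\mathcal F_\tau],\qquad w(u)=Ze^{-\beta u},\qquad w_\tau(u)=Z_\tau e^{-\beta u}.$$

**Lemma 2.** *Let $\theta\tau\le\tau'\le\tau$ and $u\ge0$. The inequality*
$$\mathbf E[D(u)^2\mid\mathcal F_\tau]\le2d_1w_\tau(u)+d_2e^{2\tau L^2}w_\tau(u)^2+\mathcal R(u),\qquad \mathcal R\ge0,\quad\mathbf E\mathcal R(u)\le B_{\rho'}(u),$$
*holds in each of the following cases:*

- *(a) $D=N_{\tau'}-N_\tau$, $\ d_1=e^{-c\tau L^2}$, $\ d_2=e^{-6\tau L^2}$, $\ \rho'=\rho$;*
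- *(b) $D=N-N_\tau$, $\ d_1=1$, $\ d_2=e^{-6\tau L^2}$, $\ \rho'=\rho$;*
- *(c) $D=N_\tau-\bar N_\tau$, $\ d_1=e^{-c\tau L^2}$, $\ d_2=\rho'$, with any $\rho'\in(0,1)$.*

*Proof.* Write $\xi_i=x_i+\sqrt{\tau-\tau'}\,g_i'+\sqrt{\tau'}\,g_i''$. Here $x_i=W_i(1-\tau)$, and the normalized increments $g',g''$ are independent copies of $\xi$, independent of $\mathcal F_\tau$. Expand
$$\mathbf 1\{\xi_i>u\}=\sum_{k,l\ge0}f_{kl}(x_i)h_k(g_i')h_l(g_i'').$$
For $a,a'\in[0,1]$ and $t\ge0$,
$$\sum_{k,l}a^ka'^{\,l}f_{kl}(x)^2\le\exp\bigl\{2t(x-u)+t^2[\tau+a(\tau-\tau')+a'\tau']\bigr\}. \tag{11}$$
Indeed, the left side equals $\mathbf P\{x+\Delta>u,\ x+\Delta'>u\}$ for a centered Gaussian pair with variances $\tau$ and covariance $a(\tau-\tau')+a'\tau'$. The right side is $\mathbf Ee^{t(2x+\Delta+\Delta'-2u)}$.

By the addition formula for Hermite polynomials, $D$ is obtained by multiplying the $(k,l)$ term by $\mu_{kl}$ and summing over $i$. In the three cases $\mu_{kl}$ equals, respectively,
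$$\mathbf 1\{l\le K(\tau')\}-\mathbf 1\{k+l\le K(\tau)\},\qquad\mathbf 1\{k+l>K(\tau)\},\qquad\mathbf 1\{1\le k+l\le K(\tau)\}.$$
Therefore
$$\mathbf E[D^2\mid\mathcal F_\tau]=\sum_{i,j}\sum_{k,l}\mu_{kl}^2\,r_{ij}^{k+l}f_{kl}(x_i)f_{kl}(x_j).$$
We split the pairs $(i,j)$ into three groups and use the Cauchy–Schwarz inequality in each. Recall that $w_\tau=\sum_ie^{\beta(x_i-u)+\beta^2\tau/2}$.

*Pairs with $j\in\{i,i\pm n\}$.* They contribute at most $2\sum_i\sum_{k,l}\mu_{kl}^2f_{kl}(x_i)^2$. By (11) with $a=a'=1$ and $t=\beta/2$, this is at most $2w_\tau$. In cases (a) and (c) we have $\mu_{kl}^2\le\theta^{\,l-K(\tau)}$. Taking $a'=\theta$ instead gains the factor
$$\theta^{-K(\tau)}e^{-\beta^2(1-\theta)\tau'/4}\le e^{-c\tau L^2}.$$

*Pairs with $|r_{ij}|\le\rho'$.* In cases (a) and (b), $\mu_{kl}\ne0$ forces $k+l>\kappa\theta\tau L^2/2$. In case (c) it forces $k+l\ge1$. So $\mu_{kl}^2|r_{ij}|^{k+l}\le d_2$. By (11) with $a=a'=1$ and $t=\beta$, these pairs contribute at most $d_2e^{\beta^2\tau}w_\tau^2$, and $\beta^2\le2L^2$.

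*The remaining pairs.* Use (11) with $a=a'=|r_{ij}|$ and $t=u/(1+|r_{ij}|)$. The pair contributes at most
$$\exp\{t(x_i+x_j-2u)+t^2\tau(1+|r_{ij}|)\},$$
whose expectation is at most $e^{-u^2/(1+|r_{ij}|)}$. Let $\mathcal R$ be the sum of these bounds. ∎

Levels outside the window $U=[(1-\delta)L,2L]$ are easy to handle. For $\tau=1$ we have $\sum f_{kl}^2=1-\Phi(u)\le e^{-u^2/2}$. The same three groups then give
$$\mathbf E(N(u)-\hat N(u))^2\le4ne^{-u^2/2}+4n^2e^{-6L^2}+B_\rho(u)\le Cn^{-\delta}e^{L^2-u^2}$$
for $0\le u\le(1-\delta)L$. Also $\mathbf E|\hat N(u)|\le2ne^{-u^2/4}$ for all $u\ge0$. Hence
$$\mathbf E\int_0^{(1-\delta)L}ue^{u^2/2}|\hat N-N|\,du\le CL^2n^{1-\delta/2},\qquad\mathbf E\int_{2L}^\infty u|\hat N|\,du\le\frac4n. \tag{12}$$

**Lemma 3.** *There are events $\Omega_n$ with $\mathbf P(\Omega_n)\to1$ such that, for large $n$ and all $\tau\in(0,1]$,*
$$\mathbf E[Z_\tau/Z;\ \Omega_n]\le e^{2\eta\tau L^2}.$$

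*Proof.* By (9) we may take $\Omega_n=\{Z(L)\le e^{(1+\delta_n)L^2},\ Z\ge e^{(p-\delta_n)L^2}\}$ with some $\delta_n\to0$.

Given $\xi$, the variable $W_i(1-\tau)$ is normal with mean $(1-\tau)\xi_i$ and variance $\tau(1-\tau)$. So $\mathbf E[Z_\tau\mid\xi]\le e^{\beta^2\tau}Z((1-\tau)\beta)$.

If $\tau\le1-1/p$, then $(1-\tau)\beta\in[L,\beta]$. On $\Omega_n$, convexity of $\log Z(\cdot)$ gives
$$\log\frac{Z((1-\tau)\beta)}Z\le-\frac{\tau p}{p-1}\log\frac Z{Z(L)}\le-\tau pL^2\Bigl(1-\frac{2\delta_n}{p-1}\Bigr).$$
Since $\beta^2-pL^2=\eta L^2$, the claim follows.

If $\tau>1-1/p$, then $\eta\tau>(p-1)^2$. In this case $\mathbf EZ_\tau=2e^{(1+p^2)L^2/2}$ gives the sufficient bound $2\exp\{((p-1)^2/2+\delta_n)L^2\}$. ∎

The next lemma is the main step.

**Lemma 4.** *There are random levels $v$ satisfying (10) with the following properties. Regard $N$ and $\hat N$ as functions of $z=e^{(u^2-v^2)/2}\ge z_0:=e^{-v^2/2}$. Then for all $t,x>0$*
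$$\int_t^\infty\Bigl|\hat N-\frac1z\Bigr|\frac{dz}z=o_P(1), \tag{13}$$
$$\lim_{t\to0}\limsup_{n\to\infty}\mathbf P\Bigl\{\int_{z_0}^t|\hat N-N|\,dz>x\Bigr\}=0. \tag{14}$$

*Proof.* Fix $A\ge1$. We write $o_A(1)$ for quantities that tend to zero in probability when first $n\to\infty$ and then $A\to\infty$.

*Step 1: the chain of expansions.* Let $A_j=\max\{A,\theta^jL^2\}$ for $0\le j\le J$, where $J$ is the first index with $A_J=A$. Put $\tau_j=A_j/L^2$ and $w_j=w_{\tau_j}$. Then $\tau_0=1$ and $\theta\le\tau_{j+1}/\tau_j\le1$. Moreover,
$$\sum_je^{-\eta A_j}\le\chi(A):=2\sum_{j\ge0}\exp(-\eta A\theta^{-j}),$$
and $\chi(A)\to0$ as $A\to\infty$. By Lemma 3, Markov's inequality and (9), the event
$$\Omega=\{w_j\le e^{3\eta A_j}w\text{ for all }j\le J\}\cap\{w\le e^{A_0}\text{ on }U\}$$
has probability at least $1-\chi(A)-o(1)$.

Introduce the $\mathcal F_{\tau_j}$-measurable weights $\omega_j=(1+w_j)^{-2/3}\mathbf 1\{w_j\le e^{3A_j}\}$ and the integrals
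$$I_j=\beta\int_U|N_{\tau_{j+1}}-N_{\tau_j}|\,\omega_j\,du\quad(j<J),\qquad I_j'=\beta\int_U|N-N_{\tau_j}|\,\omega_j\,du .$$
Where $\omega_j\ne0$, the middle term in Lemma 2(a), (b) is at most $e^{-A_j}w_j$. Whatever the value of $Z_{\tau_j}$, the substitution $x=w_j(u)$ gives
$$\beta\int_U\sqrt{w_j}\,\omega_j\,du\le\int_0^\infty x^{-1/2}(1+x)^{-2/3}dx<\infty .$$
By (6), $\beta\int_U\sqrt{B_\rho}\,du\le CL^2e^{-\varepsilon L^2/8}\le Ce^{-cL^2/2}$. So Lemma 2 yields
$$\mathbf EI_j\le Ce^{-cA_j/2},\qquad\mathbf EI_j'\le C,$$
with $C$ independent of $j$, $A$ and $n$.

Define $\tilde N(u)=N_{\tau_J}(u)$ if $w(u)\le e^A$, and $\tilde N(u)=N(u)$ otherwise. On $\Omega$,
$$(1+w)^{-2/3}\le e^{2\eta A_j}\omega_j\qquad\text{wherever }w\le e^{2A_j}. \tag{15}$$
On $\Omega$, each $u\in U$ falls under one of two cases.

- If $w\le e^A$, then $|\hat N-\tilde N|\le\sum_{j<J}|N_{\tau_{j+1}}-N_{\tau_j}|$, and (15) applies to all $j$.
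- If $e^{A_k}<w\le e^{A_{k-1}}$ for some $1\le k\le J$, then $|\hat N-\tilde N|\le\sum_{j<k}|N_{\tau_{j+1}}-N_{\tau_j}|+|N-N_{\tau_k}|$. Here (15) applies to all $j\le k$, because $A_{k-1}\le2A_k$. In addition, $(1+w)^{-1/12}\le e^{-A_k/12}$.

Thus on $\Omega$ the integral in (16) below is at most $\sum_je^{2\eta A_j}(I_j+e^{-A_j/12}I_j')$, where $I_J=0$. This sum has expectation at most $C\chi(A)$. Therefore
$$\beta\int_U|\hat N-\tilde N|\,(1+w)^{-3/4}du=o_A(1). \tag{16}$$

*Step 2: the choice of $v$.* We treat the last increment of $W$ as a random displacement of the extremes, a device used in [13]. Let $\tau=A/L^2$ and $\xi'=W(1-\tau)/\sqrt{1-\tau}$, which has the law of $\xi$. Take $v=v_n(\xi')$ from Lemma 1. Let $i(k)$ be the index of $\xi'_{(k)}$, and put $y_k=L(W_{i(k)}(1-\tau)-v)$.

The difference $y_k-L(\xi'_{(k)}-v)$ is at most $A\max_i|\xi_i'|/L$ in absolute value, and for fixed $k$ it tends to $-A/2$ in probability. So
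$$(e^{py_k})_k\Rightarrow(e^{-pA/2}\Gamma_k^{-p})_k\quad\text{in }\ell^1. \tag{17}$$
Now $L(\xi_{i(k)}-v)=y_k+\sqrt A\,g_{i(k)}$, where $g$ is a copy of $\xi$ independent of $\mathcal F_\tau$. By (7), the conditional correlations of $g_{i(1)},\dots,g_{i(m)}$ tend to zero for fixed $m$. The conditional expectation of $\sum_{k>m}e^{\beta(\xi_{i(k)}-v)}$ is $e^{p^2A/2}\sum_{k>m}e^{py_k}$. Hence
$$\bigl(e^{\beta(\xi_{i(k)}-v)}\bigr)_k\Rightarrow(\Gamma_k^{-p}e^{pX_k})_k\quad\text{in }\ell^1,$$
where the $X_k$ are independent $\mathcal N(-A/2,A)$ variables, independent of $\Gamma$.

The points $-\log\Gamma_k$ form a Poisson process with intensity $e^{-y}dy$. Since $\mathbf Ee^{X_k}=1$, so do the points $X_k-\log\Gamma_k$. Decreasing rearrangement is continuous in $\ell^1$, so $\xi$ and this $v$ satisfy (10) for each $A$. In particular $w(v)\Rightarrow\sum_k\Gamma_k^{-p}$, and this law does not depend on $A$.

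*Step 3: proof of (13).* Fix $y_0>0$ and put $U'=[v-y_0/L,2L]$. This interval is $\mathcal F_\tau$-measurable and whp lies in $U$. On it $w\le w(v)e^{py_0}$, so (16) gives
$$L\int_{U'}|\hat N-N_\tau|\,du=o_A(1).$$

Next apply Lemma 2(c) with $\rho'=e^{-4A}$. By (6) and $v/L\to1$, we have $L\int_{U'}\sqrt{\mathcal R}\,du=o_P(1)$. Therefore
$$\mathbf E\Bigl[L\int_{U'}|N_\tau-\bar N_\tau|\,du\Bigm|\mathcal F_\tau\Bigr]\le C_{y_0}\Bigl(\sqrt{e^{-cA}w_\tau(v)}+e^{-A}w_\tau(v)\Bigr)+o_P(1).$$
On $\Omega$ we have $w_\tau(v)\le e^{cA/2}w(v)$. So this conditional expectation is $o_A(1)$, and hence so is the integral.

Finally, $\bar N_\tau(v+y/L)=\sum_k\Phi((y_k-y)/\sqrt A)$, and the $k$th term is at most $e^{p(y_k-y)+p^2A/2}$. By (17), this function converges in law in $L^1[-y_0,\infty)$ to
$$\Lambda(y)=\sum_k\Phi\Bigl(\frac{-\log\Gamma_k-A/2-y}{\sqrt A}\Bigr).$$
Campbell's formulas give $\mathbf E\Lambda(y)=e^{-y}$ and
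$$\operatorname{Var}\Lambda(y)=e^{-y}\,\mathbf Ee^{\min(X_1,X_2)}\le e^{-y}\,\mathbf Ee^{(X_1+X_2)/2}=e^{-y-A/4}.$$
Adding the three estimates, we obtain
$$L\int_{U'}|\hat N(u)-e^{-L(u-v)}|\,du=o_A(1). \tag{18}$$

Now let $A\to\infty$ with $n$, so slowly that (10) still holds and the left side of (18) is $o_P(1)$ for every integer $y_0$. This fixes $v$. Since $v/L\to1$, dominated convergence gives $\int_{v-y_0/L}^\infty u\,|e^{-L(u-v)}-1/z|\,du=o_P(1)$. As $dz/z=u\,du$, relation (13) follows from (18) and the second bound in (12).

*Step 4: proof of (14).* We have $dz=ue^{(u^2-v^2)/2}du$ and $e^{v^2/2}=n^{1+o_P(1)}$. By (12), the levels $u\le(1-\delta)L$ contribute $o_P(1)$. For $(1-\delta)L\le u\le v$,
$$z\le e^{-(1-\delta)L(v-u)}\le e^{-3\beta(v-u)/4}=\bigl(w(v)/w(u)\bigr)^{3/4}.$$
Fix $A$ again; note that (16) does not involve $v$. By (10), $w(v)$ has a positive finite limit in law. So the probability that $w>e^A$ throughout $\{z\le t\}$ tends to one as $n\to\infty$ and then $t\to0$. On this event, the remaining part of the integral in (14) is whp at most $4w(v)^{3/4}$ times the left side of (16). Let $A\to\infty$. ∎

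**Proof of Theorems 1 and 3.** Take $v$ from Lemma 4 and put
$$\Psi(z)=\int_{z_0}^z\hat N\,dz'-z-\int_{z_0}^\infty N\,dz'.$$
We have $n\Sigma_n(\xi)=n+\int_0^\infty xe^{x^2/2}N(x)\,dx$. At any root $u$ of $\hat N(u)=1$, integration by parts gives
$$n\sqrt{2/\pi}\int_0^u\hat\lambda\,dx=n+\int_0^uxe^{x^2/2}\hat N(x)\,dx-e^{u^2/2}.$$
So at such a root $\Psi=ne^{-v^2/2}\bigl(\sqrt{2/\pi}\int_0^u\hat\lambda\,dx-\Sigma_n(\xi)\bigr)$.

The derivative $\Psi'=\hat N-1$ is positive at $z_0$ and tends to $-1$ at infinity. Hence $\Psi$ attains its maximum at a root. By the definition of $\hat b$, it does so at $\hat z=e^{(\hat b^2-v^2)/2}$. Thus
$$\hat c=\frac{e^{v^2/2}}n\,\hat z,\qquad\frac{\Sigma_n(\xi)-\hat a}{\hat c}=-\frac{\Psi(\hat z)}{\hat z}. \tag{19}$$

Fix $t\in(0,1)$. By (13), uniformly in $z\ge t$,
$$\Psi(z)-\Psi(1)=\log z-z+1+(1+z)\,o_P(1).$$
For $z\le t$, since $N\ge0$, we have $\Psi(z)\le\Psi(t)+t+\int_{z_0}^t|\hat N-N|\,dz'$. The function $\log z-z+1$ has its unique maximum at $z=1$. Together with (14), this gives
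$$\hat z=1+o_P(1),\qquad\Psi(\hat z)=\Psi(1)+o_P(1). \tag{20}$$

By (10), the numbers $z_i=e^{(\xi_i^2-v^2)/2}$, $1\le i\le n$, in decreasing order, converge in finite-dimensional distributions to $(1/\Gamma_k)_k$. With (19) and (20), this proves Theorem 1.

Next, by (13),
$$-\Psi(1)=1+\sum_{i=1}^n(z_i-t)_+-\log\frac1t+\int_{z_0}^t(N-\hat N)\,dz+o_P(1).$$
Let $k_t=\#\{k:\Gamma_k<1/t\}$. The sum of the first three terms converges in law to
$$1-tk_t+\sum_{k\le k_t}\frac1{\Gamma_k}-\log\frac1t. \tag{21}$$
As $t\to0$ we have $tk_t\to1$, so (21) tends to $\zeta^\circ$ almost surely. Now (14), (19) and (20) prove (3).

To prove (4), we use Mehler's formula
$$\sum_kt^kh_k(y)^2=(1-t^2)^{-1/2}e^{ty^2/(1+t)},\qquad0\le t<1, \tag{22}$$
and the following consequence of the choice of $c$:
$$\theta^{-\kappa\log n}\exp\Bigl\{-\frac{(1-\theta)L^2}{2(1+\theta)}\Bigr\}\le n^{-2c}. \tag{23}$$
Let $f_k$ be the Hermite coefficients of $\mathbf 1\{\cdot>u\}$. By (11), $\sum_k\theta^kf_k^2\le e^{-u^2/(1+\theta)}$. Changing one observation changes $\hat N(u)$ by at most $4\sup_{|y|\le L}|\sum_{k\le\kappa\log n}f_kh_k(y)|$. By the Cauchy–Schwarz inequality, (22) and (23), this is at most
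$$C\theta^{-\kappa\log n}\exp\Bigl\{\frac{\theta L^2-u^2}{2(1+\theta)}\Bigr\}\le n^{-2c+o_P(1)}z^{-1/(1+\theta)}.$$
The last power of $z$ is integrable against $dz$ at zero and against $dz/z$ at infinity. So (13) and (14) remain true when $\hat N$ is computed from $Y$, with $N$ and $v$ unchanged, and $\Psi(1)$ changes by $o_P(1)$. Then (19) and (20) also hold for $\hat a(Y)$ and $\hat c(Y)$, and (4) follows. ∎

**Proof of Theorem 4.** *Sufficiency.* Condition (2) holds because $r(k)\to0$. Put $\bar r_k=n^{-2}\sum_{i,j\le n}r_{ij}^k$. By (5), $\bar r_2=o(L^{-8})$. Correlations at lags above $n^c$ are at most $t=C/L^2$ in absolute value. So $\bar r_k\le3n^{c-1}+t^{k-2}\bar r_2$ for even $k\ge2$. By (22) and (23), uniformly in $0\le x\le L+1$,
$$\mathbf E(\hat\lambda(x)-1)^2=\sum_{\substack{2\le k\le\kappa\log n\\k\ \mathrm{even}}}\bar r_kh_k(x)^2\le n^{-c+o(1)}+CL^4\bar r_2=o(L^{-4}).$$
Hence $\int_0^{L+1}|\hat\lambda-1|\,dx=o_P(1/L)$.

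Both $v$ and $\hat b$ equal $M+O_P(1/L)$, and $M\le L$ whp. By (13) there is therefore a random $u_1\in[L+\frac12,L+1]$ with $\hat N(u_1)=o_P(1)$. It follows that
$$1+o_P(1)=2n\int_{\hat b}^{u_1}\hat\lambda\,d\Phi=2n(1-\Phi(\hat b))(1+o_P(1)).$$
Since $2n(1-\Phi(b_n))\to1$, we get $\hat b=b_n+o_P(1/L)$. Thus $\hat a=\sqrt{2/\pi}\,b_n+o_P(1/L)$ and $\hat c=\sqrt{2/\pi}\,(1+o_P(1))/b_n$, so (3) becomes (1).

*Necessity.* Assume (1). By (21), $\zeta^\circ$ is a compensated Poisson sum with intensity $z^{-2}dz$. So for $s>0$
$$\log\mathbf Ee^{-s\zeta^\circ}=\int_0^\infty(e^{-sz}-1+sz\mathbf 1\{z\le1\})\frac{dz}{z^2}=s\log s+C_0s \tag{24}$$
with a constant $C_0$.

We first show that
$$\mathbf Ee^{-sT_n(\xi)}\to\mathbf Ee^{-s\zeta^\circ}\qquad\text{for all }s>0. \tag{25}$$
The function $T_n$ is convex and Gaussian measures are log-concave [14]. Hence the distribution function $F_n$ of $T_n(\xi)$ is log-concave. The distribution function $F$ of $\zeta^\circ$ is continuous and positive, and by (24) it decays faster than any exponential at $-\infty$. So for any $s'$ there is $x$ with $F(x)>e^{s'}F(x-1)$. The same holds for $F_n$ when $n$ is large, and log-concavity gives $F_n(y)\le e^{s'(y-x+1)}$ for $y\le x-1$. Taking $s'>s$ gives uniform integrability and proves (25).

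Suppose that (5) fails, and put $V=\sum_{0\le k<n/2}r^2(k)$. Then for some $d>0$ we have $L^8V/n\ge16d^2$ along a sequence of even $n$. Let $R$ be the correlation matrix of $(\xi_1,\dots,\xi_n)$. We have $(R^2)_{ii}\ge V$ for all $i$. Splitting the sample into halves gives
$$\operatorname{tr}R^2=\tfrac12\operatorname{Var}\sum_{i\le n}\xi_i^2\le2\operatorname{Var}\sum_{i\le n/2}\xi_i^2\le4nV .$$
Put $t=d/(L^4V)$. The eigenvalues $x_j$ of $tR$ satisfy $\sum x_j^2\le1/4$. Let $P=\mathcal N(0,R)$ and $Q=\mathcal N(0,R-tR^2)$. For every $q'>1$,
$$\mathbf E_P(dQ/dP)^{q'}=\prod_j(1-x_j)^{-(q'-1)/2}\bigl(1+(q'-1)x_j\bigr)^{-1/2}.$$
This is bounded in $n$, since the terms linear in $x_j$ cancel in its logarithm. By Hölder's inequality, for every $q>1$,
$$\mathbf E_Qe^{-sT_n}\le C_q\bigl(\mathbf E_Pe^{-qsT_n}\bigr)^{1/q}. \tag{26}$$

Under $Q$ all variances are at most $\sigma^2=1-d/L^4$. Šidák's inequality [15] states that $\mathbf P\{|X_i|\le a_i\text{ for all }i\}\ge\prod_i\mathbf P\{|X_i|\le a_i\}$ for any centered Gaussian vector $X$. By integration it extends to products of nonnegative nonincreasing functions of the $|X_i|$. Therefore $\mathbf E_Qe^{-sT_n}\ge\mathbf Ee^{-sT_n(\sigma g)}$, where $g$ is white noise. Furthermore,
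$$T_n(g)-T_n(\sigma g)\ge\frac{b_n\sqrt{\pi/2}}n\sum_{i\le n}\bigl(e^{g_i^2/2}-e^{\sigma^2g_i^2/2}\bigr)\mathbf 1\{|g_i|\le L/2\}.$$
The right side has mean $b_n\int_0^{L/2}(1-e^{-d\,x^2/(2L^4)})\,dx\to d/48$ and variance $O(L^2n^{-1/2})$. By (1) for white noise and Fatou's lemma,
$$\liminf_n\mathbf E_Qe^{-sT_n}\ge e^{sd/48}\,\mathbf Ee^{-s\zeta^\circ}.$$
Combining this with (24)–(26), we get $sd/48\le\log C_q+s\log q$. Letting $s\to\infty$ and then $q\to1$ gives $d\le0$, a contradiction.

If $|r(k)|$ is nonincreasing, (5) implies $r^2(n)\log^4n\to0$. Conversely, $r(k)=o(\log^{-2}k)$ implies both hypotheses of the sufficiency part. ∎

**Proof of Theorems 2 and 5.** We use a result of Chatterjee [16, Theorems 1.8 and 1.10]. It states that if $N\to\infty$ jointly Gaussian standard variables are almost surely distinct and their expected maximum is $(1+o(1))\sqrt{2\log N}$, then the variance of the maximum tends to zero. By (8) this applies to $\pm\xi_1,\dots,\pm\xi_n$. With Theorem 1, it gives $\hat b(\xi)=m_n+o_P(1)$.

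Take any sequence $s=s_n$ and let $Y$ follow $\mathrm H_1$. Put $\mathcal E=\{|s+\xi_\nu|<m_n\}$. The density of $|Y_\nu|$ is bounded by 1. Hence $e^{Y_\nu^2/2}/(n\hat c(\xi))$ tends in probability to $0$ on $\mathcal E$ and to $\infty$ off $\mathcal E$. Also $e^{\xi_\nu^2/2}/(n\hat c(\xi))=o_P(1)$.

Let $\varphi$ be either $\varphi^*$ or $\varphi^\circ$. By (4) and the continuity of the limit laws,
$$\bar\beta_\varphi(s)=\mathbf P(\{\varphi(\xi)=0\}\cap\mathcal E)+o(1).$$
The conditional probability $\mathbf P(\mathcal E\mid\xi)=n^{-1}\sum_{i\le n}\mathbf 1\{|s+\xi_i|<m_n\}$ has mean $\Phi(m_n-|s|)+o(1)$. By the Hermite expansion, its variance is at most $n^{-2}\sum_{i,k\le n}|r_{ik}|$. This tends to zero, because each term in (2) is at least $n^{-2}$ and $\rho$ there is arbitrary. Since $\mathbf P\{\varphi(\xi)=0\}\to1-\alpha$, both theorems follow. ∎

## References

1. E. V. Burnaev and G. K. Golubev, On one problem in multichannel signal detection, *Probl. Inf. Transm.* 53 (2017), no. 4; arXiv:1712.06335.
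2. S. M. Berman, Limit theorems for the maximum term in stationary sequences, *Ann. Math. Statist.* 35 (1964), 502–516.
3. Y. Mittal and D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, *Stochastic Process. Appl.* 3 (1975), 1–18.
4. W. P. McCormick, Weak convergence for the maxima of stationary Gaussian processes using random normalization, *Ann. Probab.* 8 (1980), 483–497.
5. R. A. Davis, Stable limits for partial sums of dependent random variables, *Ann. Probab.* 11 (1983), 262–269.
6. A. Sly and C. Heyde, Nonstandard limit theorem for infinite variance functionals, *Ann. Probab.* 36 (2008), 796–805.
7. H. Ota, Fixed-level calibration of the Cauchy combination test, arXiv:2603.22668 (2026).
8. B. Efron, Correlated z-values and the accuracy of large-scale statistical estimates, *J. Amer. Statist. Assoc.* 105 (2010), 1042–1055.
9. D. Azriel and A. Schwartzman, The empirical distribution of a large number of correlated normal variables, *J. Amer. Statist. Assoc.* 110 (2015), 1217–1228.
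10. S. Ghirlanda and F. Guerra, General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity, *J. Phys. A* 31 (1998), 9149–9155.
11. M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*, Springer, 2003.
12. L.-P. Arguin and O. Zindy, Poisson–Dirichlet statistics for the extremes of a log-correlated Gaussian field, *Ann. Appl. Probab.* 24 (2014), 1446–1481.
13. M. Biskup and O. Louidor, Extreme local extrema of two-dimensional discrete Gaussian free field, *Comm. Math. Phys.* 345 (2016), 271–304.
14. A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973), 335–343.
15. Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967), 626–633.
16. S. Chatterjee, Chaos, concentration, and multiple valleys, arXiv:0810.4221 (2008).
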